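# The Pass Complexity of Local Reparametrization for Low Rank Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Local reparametrization samples the output of a random layer from a few forward passes with deterministic weights. For a fully connected layer with a Gaussian posterior of rank $K$ plus diagonal covariance, $K+2$ passes are known to suffice. We determine how far this extends, among schemes whose pass weights are continuous in the variational parameters and whose noise enters after the passes. The diagonal noise need not be Gaussian. For any fixed law with exponential tails and a component uniform on an interval, $K+O(\log(N_{out}/\delta))$ passes sample $N_{out}$ outputs within total variation distance $\delta$, for every input and every input width. The reason is that two weighted sums of independent copies of such a law are exponentially close once their low order moments agree. We prove a matching lower bound for sufficiently wide layers with Laplace, logistic, uniform and other noise. The sampling step is explicit for a class of infinitely divisible laws; in general we bound only the number of passes. Finally, for a Gaussian circular convolution with stride one, an odd number $P$ of positions and sufficiently many channels, exactly $K+1+(P+1)/2$ passes are needed.

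## 1 Introduction

Variational inference (VI) for neural networks benefits from drawing separate weights for each input in a batch, but storing those weights is expensive. The Local Reparametrization Trick (LRT) [2] avoids this cost for mean-field Gaussian posteriors. It computes the means and variances of a layer's outputs in two forward passes and then samples the outputs directly. Tomczak, Swaroop and Turner [1] showed that a larger family can be bought with more passes: each additional rank in the covariance costs one.

Their construction has two limitations. It uses the closure of Gaussian laws under sums, and its diagonal term does not carry over to convolutions. For other weight laws, the usual remedy is a central limit approximation [4, 5, 6], which fails when a few terms dominate a unit's input. For convolutions, the usual remedy ignores the correlations between positions.

In this paper, we ask how many passes it takes to remove each limitation. Light-tailed non-Gaussian noise with a uniform component turns out to be cheap. The sampling error decays exponentially in the number of passes, with no assumption on the input. Weight sharing is expensive. With a learned diagonal and enough channels, it takes about one pass per two positions to reach even constant accuracy. Our lower bounds apply to schemes that, like those of [1, 2], can draw their noise after the passes. They also show that the count $K+2$ of [1] is optimal for wide layers.

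## 2 Local reparametrization for neural networks

A layer has weights $\theta\in\mathbb R^{N_{out}\times d}$ and computes $\mathcal F_\theta(x)=\theta X$, where the columns of $X\in\mathbb R^{d\times P}$ are the patches of the input $x$. A fully connected layer has $P=1$ and $d=N_{in}$. For a convolution, $N_{in}$ and $N_{out}$ count channels and $P$ counts positions. Layers are independent under the variational posterior $q$, and within a layer

$$\theta=\mu+\sum_{k=1}^K\epsilon_k v_k+\sigma\odot\xi. \tag{1}$$

The $\epsilon_k$ are standard Gaussian, the entries of $\xi$ have a fixed law $\nu$ with mean 0 and variance 1, and all these variables are independent. The variational parameters are $\lambda=(\mu,v_1,\dots,v_K,\sigma)$ with $\sigma\ge0$. Powers of arrays are taken entrywise.

**The Gaussian case.** For Gaussian $\nu$ and a fully connected layer, Lemma 1 of [1] gives the equality in law

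$$\mathcal F_\theta(x)=\mathcal F_\mu(x)+\sum_{k=1}^K\epsilon_k\mathcal F_{v_k}(x)+Z\odot\sqrt{\mathcal F_{\sigma^2}(x^2)},\qquad Z\sim\mathcal N(0,I). \tag{2}$$

**Counting passes.** A *$T$-pass scheme* first computes $\mathcal F_{g_t(\lambda)}(u_t(x))$ for $t=1,\dots,T$. Here $g_t$ is any continuous function, and $u_t$ is any function returning an array of the shape of $x$. The scheme then outputs a random array whose law depends only on $x$ and these $T$ results. Its *error* is the supremum, over $\lambda$ and $x$, of the total variation distance $d_{TV}$ between its output and $\mathcal F_\theta(x)$. Equation (2) is a $(K+2)$-pass scheme with error zero.

**Assumptions on the noise.** We use three conditions.

- **(A1)** $\mathbb E e^{c|\xi|}<\infty$ for some $c>0$.
- **(A2)** $\nu\ge\pi_0\,\mathrm{Unif}[y_0-\ell,y_0+\ell]$ as measures, for some $\pi_0,\ell>0$ and $y_0\in\mathbb R$.
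- **(A3)** If $\varphi$ is the characteristic function of $\nu$, then $|\varphi(t)|^2$ extends from $\mathbb R$ to a meromorphic function on $\mathbb C$ with at least one zero or pole.

Upper bounds use (A1) and (A2), and lower bounds use (A3). All three hold for the Laplace and logistic laws. They also hold for the uniform law, for non-Gaussian finite Gaussian mixtures and for spike-and-slab laws with a Gaussian slab. Indeed, every sub-Gaussian law other than the Gaussian satisfies (A3): $\varphi$ is entire of order at most two, so it has a zero by Hadamard's factorization theorem. Constants $c,C>0$ depend only on $\nu$ and may change between occurrences.

## 3 Methods

We first extend Equation (2) to non-Gaussian noise, then show that the number of passes cannot be reduced by more than a constant factor beyond $K$, and then treat convolutions. Proofs are in Appendix A.

**Forward pass with non-Gaussian noise.** In a fully connected layer, the diagonal term contributes to unit $o$ the sum

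$$S_a=\sum_i a_i\xi_i,\qquad a_i=\sigma_{oi}x_i.$$

The pass $\mathcal F_{\sigma^j}(x^j)$ returns the power sum $p_j(a)=\sum_i a_i^j$ for all units at once. Our main result is that a few power sums nearly determine the law of $S_a$.

**Theorem 1.** *Assume (A1) and (A2). Let $a,a'$ be real vectors of any finite lengths with $p_j(a)=p_j(a')$ for $j=2,\dots,m+1$. Then*

$$d_{TV}(S_a,S_{a'})\le Ce^{-cm}.$$

There is no condition on the sizes of the entries. They may be spread over arbitrarily many scales, and $S_a$ may be far from Gaussian. The theorem suggests the scheme

$$\mathcal F_\mu(x)+\sum_{k=1}^K\epsilon_k\mathcal F_{v_k}(x)+\widehat S, \tag{3}$$

where each coordinate of $\widehat S$ is drawn independently using only that unit's power sums.

**Theorem 2.** *Consider a fully connected layer and assume (A1) and (A2). Each of the following choices makes (3) a $(K+1+m)$-pass scheme with error at most $CN_{out}e^{-cm}$.*

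*(i) Take $\widehat S_o=S_{a'}$, where $a'$ has the observed power sums $p_2,\dots,p_{m+1}$. It can be chosen to have at most $m$ distinct nonzero values.*

*(ii) Suppose also that $m$ is even, that $\nu$ is symmetric and infinitely divisible, and that its Lévy measure dominates a positive multiple of a uniform law on an interval. Use $|x|$ in the $m$ additional passes. Let $\beta_j,w_j$ be the nodes and weights of the $(m/2)$-point Gauss rule for the measure that puts mass $a_i^2$ at each $|a_i|$. Take*

$$\widehat S_o=\sum_j\beta_jL_j(\tau_j),\qquad \tau_j=w_j/\beta_j^2,$$

*where the $L_j$ are independent Lévy processes with $L_j(1)\sim\nu$.*

In (ii), a measure with fewer than $m/2$ atoms is its own Gauss rule. Since the error bound is uniform in $x$, the layers of a network can be coupled one after another. A fully connected network with $U$ units is therefore sampled within distance $CUe^{-cm}$ at each input, whatever its activations.

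**Computational cost.** In (ii), the $m$ passes supply exactly the moments that determine the Gauss rule. Each unit then needs a Cholesky factorization and an eigendecomposition of size about $m/2$ [14], followed by at most $m/2$ Lévy increments. This work does not depend on $N_{in}$. In (i), we make no claim about the time needed to find $a'$.

**The complexity penalty.** Let $p$ be a Gaussian prior on the layer's $D$ weights and let $\sigma>0$. Write $q_G$ for the law of (1) with Gaussian $\xi$. The function $\log(q_G/p)$ is quadratic, and $q,q_G$ have the same first two moments. Hence

$$\mathbb D_{KL}(q\|p)=\mathbb D_{KL}(q_G\|p)+\mathbb D_{KL}(q\|q_G)\le \mathbb D_{KL}(q_G\|p)+D\,\mathbb D_{KL}\big(\nu\|\mathcal N(0,1)\big),$$

where the inequality is data processing. When the last term is finite, the formula in Lemma 2 of [1] thus still gives a lower bound on the evidence, after adding a constant independent of $\lambda$ to the penalty.

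**Lower bounds.** No other choice of passes improves the logarithmic rate.

**Theorem 3.** *Consider a fully connected layer with $N_{out}\ge4(K+1)^2$, and a $T$-pass scheme with error at most $\delta\in(0,1/4]$.*

*(i) Under (A3), $T\ge K+c\min\{N_{in},\log(N_{out}/\delta)\}$.*

*(ii) If $\nu$ is uniform on $\{-1,1\}$, then $T\ge K+N_{in}/4$.*

Passing the $N_{in}$ basis vectors through $\mathcal F_\sigma$ reveals $\sigma$, so $K+1+N_{in}$ passes always give error zero. Under (A1)–(A3) and the conditions of Theorem 3, the least number of passes is therefore

$$K+\Theta\big(\min\{N_{in},\ \log(N_{out}/\delta)\}\big).$$

In particular, exact sampling for these laws needs a number of passes linear in $N_{in}$. Part (ii) shows that (A2) cannot be dropped from Theorems 1 and 2(i).

**Convolutional neural networks.** With Gaussian noise we can find the exact count.

**Theorem 4.** *Let $\nu$ be Gaussian. Consider a fully connected layer ($P=1$), or a convolution with stride one and circular padding on a grid with an odd number $P$ of positions. Put $T^*=K+1+(P+1)/2$.*

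*(i) There is a $T^*$-pass scheme with error zero.*

*(ii) If $N_{in}\ge P(P+1)/2$, every scheme with error at most $1/4$ uses*

$$T\ge\Big(1-\frac{K+12}{N_{out}}\Big)T^*$$

*passes. If also $N_{out}>(K+12)T^*$, then $T\ge T^*$.*

| Layer | Diagonal noise | Least number of passes |
|---|---|---|
| fully connected | Gaussian | $K+2$ (upper bound from [1]) |
| fully connected | (A1)–(A3) | $K+\Theta(\min\{N_{in},\log(N_{out}/\delta)\})$ |
| fully connected | $\pm1$ | $K+\Theta(N_{in})$ |
| convolutional | Gaussian | $K+1+(P+1)/2$ |

Table 1: Passes needed for error $\delta\le1/4$, under the conditions of Theorems 3 and 4.

## 4 Related work

Local reparametrization was introduced in [2] and extended to low rank covariances in [1]. Gaussian approximations to the outputs have been used for dropout [4], discrete weights [5] and spike-and-slab weights [6]. The obstacle posed by weight sharing is noted in [1, 3]. Flipout [3] decorrelates a shared weight sample with random signs, and the estimator of [7] Rao-Blackwellizes the gradients of a weight sample. Both use sampled weights and lie outside our model. We know of no earlier lower bounds on the number of passes.

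The closest precedent for Theorem 1 concerns sums of independent indicators, where matching $m$ moments gives exponentially small distance [8, 9]. Diakonikolas, Kane and Stewart [10] show that this rate cannot be improved. They also show that moment matching fails for sums of three-valued variables. In those problems the probabilities vary on a fixed lattice, whereas here the scales vary and are unbounded. For weighted sums with $\|a\|_2=1$, Götze, Naumov and Ulyanov [11] expand smooth functionals in power sums, with a remainder bounded by a multiple of $\sum_i|a_i|^s$ that depends on $s$. This is effective when the weights are well spread. Theorem 1 needs neither spread weights nor smooth test functions.

The fractional times in Theorem 2(ii) follow Satterthwaite's idea of effective degrees of freedom [12]. Related approximations by finite gamma convolutions appear in [13]. Our proofs also borrow three standard devices: separating large weights from small ones [17], splitting off a smooth component of a law [16], and using the Borsuk–Ulam theorem against continuous encodings [15].

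## 5 Examples

The following examples are consequences of the theorems. We ran no numerical experiments.

**Laplace weights.** Here $L(\tau)$ has the law of $Z\sqrt\Gamma$ with $\Gamma\sim\mathrm{Gamma}(\tau,1)$. Theorem 2(ii) gives

$$\widehat S_o=Z\sqrt{\textstyle\sum_j\beta_j^2\Gamma_j},\qquad \Gamma_j\sim\mathrm{Gamma}(\tau_j,1)\text{ independent}.$$

This is Equation (2) with a random variance. By comparison, on a one-hot input the Gaussian approximation has the fixed error $d_{TV}(\nu,\mathcal N(0,1))$ in every unit with nonzero noise, at any width.

**A ResNet layer.** The last stage of ResNet-50 [20] contains $1\times1$ convolutions from 2048 to 512 channels on a $7\times7$ grid. For $K=4$ we have $T^*=30$, $2048\ge1225$ and $512>16\cdot30$. With a learned Gaussian diagonal, 30 passes sample this layer exactly, while every scheme with 29 passes has error above $1/4$. The cost comes from learning the diagonal. If $\sigma$ is a known constant, its contribution $\sigma^2X^\top X$ to the covariance depends on $x$ alone.

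## 6 Conclusions

We found the number of passes needed for local reparametrization of wide layers, exactly for the Gaussian layers of Theorem 4 and up to constants for a broad class of non-Gaussian noise. The results concern worst-case sampling error in exact arithmetic, and the constants in Theorem 1 are not optimized. We have not analyzed the bias of gradients. Heavy tails, lower bounds for schemes that inject noise before the passes, and a fast implementation of Theorem 2(i) remain open.

## A Appendix: Omitted proofs

### A.1 Proofs of Theorems 1 and 2

Let $\rho$ be the counting measure of the nonzero entries of $a$, with multiplicity. Let $\rho'$ be a finitely supported positive measure on $\mathbb R\setminus\{0\}$. Define

$$\operatorname{size}(\rho)=\int\min(1,y^2)\,d\rho(y).$$

We will rescale $a$ so that its size is a small multiple of $m$. At that scale, the power sums control the low frequencies of the law of $S_a$, and the high frequencies are negligible. We begin with two auxiliary lemmas. Write $\Sigma=\{w\in\mathbb C:|\operatorname{Im}w|\le4\}$.

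**Lemma 1.** *Let $k\ge1$ be an integer and $n\ge4k+4$ an even integer. Suppose that $\operatorname{size}(\rho)=k$ and that $\rho,\rho'$ have the same moments of orders $2,\dots,n$. Let $f$ be analytic near $\Sigma$, with values in a complex Banach space and $\|f(w)\|\le|w|^2$ on $\Sigma$. Then*

$$\Big\|\int f\,d\rho-\int f\,d\rho'\Big\|\le4^{4k+2-n}.$$

*Proof.* Let $z_1,\dots,z_J$ be the entries of $a$ with absolute value above 1, so that $J\le k$. Put

$$\omega(y)=y^{n-2k}\prod_{j=1}^J(1-y/z_j)^2.$$

This polynomial is nonnegative on $\mathbb R$, divisible by $y^2$, and of degree at most $n$. It vanishes at the $z_j$ and is at most $4^ky^2$ on $[-1,1]$. Thus

$$\int\omega\,d\rho'=\int\omega\,d\rho\le k4^k.\tag{4}$$

Let $H$ be the Hermite interpolant of $f$ at the zeros of $\omega$, so $\deg H<n$. Since $f(0)=f'(0)=0$, the polynomial $H$ is divisible by $y^2$. Hence $\int H\,d\rho=\int H\,d\rho'$. For real $y$, Hermite's remainder formula gives

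$$f(y)-H(y)=\frac{\omega(y)}{2\pi i}\int_{\partial\Sigma}\frac{f(w)\,dw}{\omega(w)(w-y)}.$$

Here $\partial\Sigma$ is a limit of rectangles, whose vertical sides contribute nothing in the limit because the integrand is $O(|w|^{-3})$.

Let $w\in\partial\Sigma$. The distance from a real $z$ to the line $\mathbb Rw$ is $4|z|/|w|$, so $|1-w/z_j|\ge4/|w|$. As $|w|\ge4$,

$$|\omega(w)|\ge|w|^{n-2k}(4/|w|)^{2k}\ge4^{n-2k-4}|w|^4.$$

Also $|w-y|\ge4$ and $\int_{\partial\Sigma}|w|^{-2}|dw|=\pi/2$. Therefore $\|f(y)-H(y)\|\le4^{2k+2-n}\omega(y)$ for all real $y$. Integrate against $\rho+\rho'$, and use (4) and $2k\le4^k$. $\square$

By (A1), we can fix $M\in(0,1]$ such that

$$\mathbb Ee^{5M|\xi|}\le2,\qquad \mathbb E\,\xi^2e^{5M|\xi|}\le2.\tag{5}$$

Let $\chi$ be smooth and even, supported in $[-M,M]$, and equal to 1 on $[-M/2,M/2]$. Let $\kappa\in L^1$ have Fourier transform $\chi$. For a random variable $S$, let $R(S)$ be the total variation norm of the signed measure $\mathrm{law}(S)-\mathrm{law}(S)*\kappa$. The quantity $R$ is at most $1+\|\kappa\|_1$ and is convex under mixtures. It does not increase when an independent variable is added to $S$.

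**Lemma 2.** *Under (A2), $R(S_a)\le Ce^{-c\operatorname{size}(\rho)}$. Under the assumptions of Theorem 2(ii), if $\rho'$ has mass $\tau_j$ at $\beta_j$, then $R(\sum_j\beta_jL_j(\tau_j))\le Ce^{-c\operatorname{size}(\rho')}$.*

*Proof.* First let $Y=\ell\sum_i b_iU_i$, where the $U_i$ are independent and uniform on $[-1,1]$ and $0<b_i\le1$. Put $v=\sum_i b_i^2$. We claim that $R(Y)\le Ce^{-cv}$, and may assume $v\ge4$.

We have $1/\sin^2y\ge1/y^2+1/3$. For $|y|<\pi$ this follows from the Laurent series, whose coefficients are nonnegative, and for $|y|\ge\pi$ the right side is below 1. With $h(t)=(1+\ell^2t^2/3)^{-1/2}$, it follows that

$$|\operatorname{sinc}(\ell b_it)|\le(1+b_i^2\ell^2t^2/3)^{-1/2}\le h(t)^{b_i^2}.$$

Since $|\operatorname{sinc}'y|\le|y|/3$, the characteristic function of $Y$ satisfies

$$|\varphi_Y(t)|\le h(t)^v,\qquad|\varphi_Y'(t)|\le v\ell^2|t|\,h(t)^{v-1}/3.$$

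The function $(1-\chi)\varphi_Y$ vanishes for $|t|\le M/2$, and elsewhere $h(t)^{v-1}\le h(M/2)^{v-4}h(t)^3$. So this function and its derivative have $L^2$ norms at most $Cv\,h(M/2)^v$. The Carlson–Beurling inequality $\|u\|_1^2\le\|\hat u\|_2\|\hat u'\|_2$ proves the claim.

By (A2), we can generate $\xi_i$ by tossing a coin $B_i\sim\mathrm{Bernoulli}(\pi_0)$ and drawing $\xi_i$ uniformly from $[y_0-\ell,y_0+\ell]$ if $B_i=1$. For $a_i\ne0$ put $b_i=|a_i|/\lceil|a_i|\rceil$, so that $\min(1,a_i^2)/4\le b_i^2\le1$. A uniform variable on $[-|a_i|,|a_i|]$ is the sum of a uniform variable on $[-b_i,b_i]$ and an independent discrete variable. Given the coins, $S_a$ is therefore $\ell\sum_iB_ib_iU_i$ plus an independent variable. By the claim,

$$R(S_a)\le C\,\mathbb Ee^{-c\sum_iB_ib_i^2}\le C\exp\Big(-\pi_0(1-e^{-c})\sum_ib_i^2\Big),$$

which is the first assertion.

For the second, let $\pi_0,y_0,\ell$ describe the uniform component of the Lévy measure. Then $L_j(\tau_j)$ is the sum of $B_j\sim\mathrm{Poisson}(\pi_0\tau_j)$ uniform jumps and an independent remainder. Define $b_j$ from $\beta_j$ as above. The same argument applies, because $\mathbb Ee^{-cB_jb_j^2}\le\exp(-\pi_0\tau_j(1-e^{-c})b_j^2)$. $\square$

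*Proof of Theorem 1.* Let $\rho'$ be the counting measure of the nonzero entries of $a'$. Let $n$ be the largest even integer not exceeding $m+1$, and put $k=\lfloor n/400\rfloor$. By enlarging $C$, we may assume $k\ge1$.

*Step 1: the scale.* Suppose that $a$ has at most $k$ nonzero entries. Integrating $y^2\prod_{a_i\ne0}(y-a_i)^2$ shows that $\rho'$ is supported on those entries. Integrating $y^2$ times the Lagrange polynomials of that support then gives $\rho'=\rho$, and the two laws coincide.

Otherwise, by continuity, we can multiply $a$ and $a'$ by a common factor so that $\operatorname{size}(\rho)=k$. This preserves both the hypothesis and the distance. The bound in Lemma 1 is then

$$\eta:=4^{4k+2-n}\le4^{-394k}\le e^{-500k}.$$

Apply Lemma 1 to $f(w)=w^2/(w^2+25)$, noting that $|w^2+25|\ge9$ on $\Sigma$. For real $y$ we have $\min(1,y^2)/26\le f(y)\le\min(1,y^2)$. Hence

$$k/27\le\operatorname{size}(\rho')\le27k.\tag{6}$$

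By Lemma 2, $R(S_a)+R(S_{a'})\le Ce^{-ck}$.

*Step 2: low frequencies.* Let $\mathcal B$ be the Banach space of entire functions of exponential type at most $M$ that are bounded on $\mathbb R$, with the supremum norm on $\mathbb R$. We use two classical facts [18, Chapters 6 and 11]. Differentiation $\partial$ has norm at most $M$ on $\mathcal B$. The translation $e^{z\partial}g=g(\cdot+z)$ has norm at most $e^{M|\operatorname{Im}z|}$.

Define the operators $\Phi(w)=\mathbb E\,e^{w\xi\partial}$. They commute, and by (5) they are analytic in $w$ for $|\operatorname{Im}w|<5$. Taylor's formula gives

$$\|e^{z\partial}-I-z\partial\|\le\tfrac12M^2|z|^2e^{M|\operatorname{Im}z|}.\tag{7}$$

Together with $\mathbb E\xi=0$ and (5), these bounds show that

$$\|\Phi(w)-I\|\le\min(3,|w|^2)\qquad(w\in\Sigma).$$

The operator $\Phi(w)$ need not have a logarithm, so we introduce a parameter $s\in\mathbb C$. Put

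$$A(s)=\prod_i\big(I+s(\Phi(a_i)-I)\big),$$

and define $\widetilde A(s)$ in the same way from $a'$. Then $(A(1)g)(0)=\mathbb Eg(S_a)$, and likewise for $a'$. By (6),

$$\|A(s)\|\le e^{3|s|k},\qquad\|\widetilde A(s)\|\le e^{81|s|k}.$$

For $|s|=1/6$, the power series $f_s(w)=\log(I+s(\Phi(w)-I))$ converges near $\Sigma$, and $\|f_s(w)\|\le|w|^2$ on $\Sigma$. Lemma 1 gives $\widetilde A(s)=A(s)e^{E_s}$ with $\|E_s\|\le\eta$. Consequently $\|A-\widetilde A\|\le2\eta e^{k/2}$ on $|s|=1/6$. On $|s|=6$ we have $\|A-\widetilde A\|\le2e^{486k}$. Hadamard's three circles theorem, applied after composing with any linear functional of norm one, yields

$$\|A(1)-\widetilde A(1)\|\le\big(4\eta e^{487k}\big)^{1/2}\le2e^{-k}.$$

*Step 3: conclusion.* Let $g$ be the indicator of a Borel set. The function $g*\kappa$ is bounded by $\|\kappa\|_1$ and has spectrum in $[-M,M]$, so it lies in $\mathcal B$. Therefore

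$$|\mathbb Eg(S_a)-\mathbb Eg(S_{a'})|\le R(S_a)+R(S_{a'})+2\|\kappa\|_1e^{-k}\le Ce^{-cm}.\qquad\square$$

*Proof of Theorem 2.* The diagonal contributions to different units are independent of each other and of $\epsilon$. It is thus enough to bound the error in one unit by $Ce^{-cm}$.

(i) The error bound is Theorem 1. To choose $a'$, minimize $p_{m+2}$ over the nonempty compact set of vectors in $\mathbb R^{N_{in}}$ with the given power sums. The set of minimizers is semialgebraic in the data, so the choice can be made measurably. At a minimizer, the gradients of $p_2,\dots,p_{m+2}$ are linearly dependent. Every coordinate is therefore a root of one nonzero polynomial $\sum_{j=1}^{m+1}c_jy^j$, which has at most $m$ nonzero roots.

(ii) By symmetry we may assume $a_i\ge0$. The Gauss rule has positive nodes and weights and is exact up to degree $m-1$. Hence the measure $\rho'$ with mass $\tau_j$ at $\beta_j$ has the same moments of orders $2,\dots,m+1$ as $\rho$. Steps 1 and 3 above apply to this $\rho'$, using the second part of Lemma 2. It remains to replace Step 2.

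Let $\Lambda$ be the Lévy measure and $s_0^2$ the Gaussian variance of $L$. Exponential moments of $L(\tau)$ are finite exactly when those of $\Lambda$ outside $[-1,1]$ are [19, Theorem 25.3]. We may therefore take $M$ small enough that also $s_0^2+\int y^2e^{5M|y|}\Lambda(dy)\le2$. Put

$$\Psi(w)=\tfrac12s_0^2w^2\partial^2+\int(e^{wy\partial}-I-wy\partial)\,\Lambda(dy).$$

This is analytic for $|\operatorname{Im}w|<5$, and (7) gives $\|\Psi(w)\|\le|w|^2$ on $\Sigma$. The Lévy–Khintchine formula, read as an identity of power series, gives $\mathbb Ee^{wL(\tau)\partial}=e^{\tau\Psi(w)}$ for small $w$. Analytic continuation extends this to $\Sigma$.

The operators to be compared are thus $\exp\int\Psi\,d\rho$ and $\exp\int\Psi\,d\rho'$. The first is an average of real translations and has norm at most one. The exponents commute and differ by at most $\eta$ in norm, by Lemma 1. So the operators differ by at most $e^\eta-1\le2e^{-k}$. $\square$

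### A.2 Proofs of Theorems 3 and 4

The *affinity* of two laws $Q,Q'$ is $\int\sqrt{dQ\,dQ'}$. It is multiplicative over product measures. If it equals $\gamma$, then $1-\gamma\le d_{TV}(Q,Q')\le\sqrt{1-\gamma^2}$. All our lower bounds come from the next lemma, which reduces the problem to one row of the layer.

**Lemma 3.** *Fix an input with $\operatorname{rank}X=P$, integers $N\ge0$ and $r\ge1$, and $\gamma\in[0,1)$. Let $\bar\sigma:\mathbb R^N\to[0,\infty)^d$ be continuous with $\bar\sigma(0)=0$. Suppose that for all $z\ne0$ and $b\in\mathbb R^P$, the laws of $(\bar\sigma(z)\odot\xi)X+b$ and $(\bar\sigma(-z)\odot\xi)X$ have affinity at most $\gamma$. If*

$$T<\Big(1-\frac{K+r}{N_{out}}\Big)\Big(K+1+\frac NP\Big),$$

*then every $T$-pass scheme has error at least $(1-\gamma^r)/2$.*

*Proof.* Choose $X^+$ with $X^+X=I_P$. Fix the first $K$ rows of the parameters, with $\mu=\sigma=0$ there, so that output channel $k$ equals $(\epsilon_k,0,\dots,0)$.

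For each other row $o$, take vectors $y_{o,0},\dots,y_{o,K}\in\mathbb R^P$ and $z_o\in\mathbb R^N$. Set row $o$ of $\mu$, $v_k$ and $\sigma$ to $y_{o,0}X^+$, $y_{o,k}X^+$ and $\bar\sigma(z_o)$ respectively. Impose the constraints

$$\sum_o o^jz_o=0,\qquad j=0,\dots,r-1.$$

Since Vandermonde matrices are invertible, a nonzero solution $z$ has more than $r$ nonzero blocks. The admissible pairs $(y,z)$ form a vector space of dimension at least

$$(N_{out}-K-r)\big((K+1)P+N\big)>TN_{out}P.$$

The passes return $TN_{out}P$ numbers that depend continuously on $(y,z)$. By the Borsuk–Ulam theorem, they agree at some antipodal pair $\pm(y,z)\ne0$. The scheme has the same output law at these two parameters.

Now compare the two true laws. In both, the first $K$ channels reveal $\epsilon$, and the other channels are independent given $\epsilon$. If $z\ne0$, the conditional affinity is at most $\gamma^r$. If $z=0$, then $y\ne0$, and the conditional laws are point masses at $\pm(y_{o,0}+\sum_k\epsilon_ky_{o,k})_o$. These are almost surely distinct. In either case the true laws are at distance at least $1-\gamma^r$, and the triangle inequality finishes the proof. $\square$

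The bound also holds for schemes defined only for $\sigma>0$. To see this, add $\vartheta>0$ to all scales, let $\vartheta\to0$ along a sequence for which the antipodal pairs converge, and use the lower semicontinuity of $d_{TV}$ under weak convergence.

*Proof of Theorem 3.* Take $x=(1,\dots,1)$ and $r=\lfloor\sqrt{N_{out}}\rfloor\ge2$. Since $K+1\le\sqrt{N_{out}}/2$, we have $(K+1)(K+r)/N_{out}\le3/4$. Thus

$$\Big(1-\frac{K+r}{N_{out}}\Big)(K+1+N)\ge K+\frac{N+1}4.\tag{8}$$

For $1\le N\le N_{in}$ we will define positive vectors $a(z)\in\mathbb R^N$ on the set $\|z\|_\infty=1$. We then put $\bar\sigma(z)=\|z\|_\infty\,a(z/\|z\|_\infty)$, padded with zeros, and $\bar\sigma(0)=0$. By scaling, it suffices to bound the affinity when $\|z\|_\infty=1$. Write $a=a(z)$ and $a'=a(-z)$.

(i) By (A3), $|\varphi|^2=f/g$ on $\mathbb R$ for entire functions $f,g$ without common zeros, one of which vanishes at some $t_0\ne0$. We treat the case $f(t_0)=0$. In the other case, the two products in $G$ below exchange roles. Let $e_0$ be the order of the zero. Choose $\alpha\in(0,1)$ so that

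$$|f(t_0u)|\ge c|u-1|^{e_0},\qquad |g(t_0u)|\ge c\qquad\text{for }\tfrac1{1+\alpha}\le u\le1+\alpha.$$

Define

$$a_j(z)=1+\frac\alpha N\Big(j-\frac12+\frac{z_j}4\Big)\in[1,1+\alpha].$$

Pick $i$ with $|z_i|=1$. Then $|a'_j-a_i|\ge\alpha\max(1,|i-j|)/(2N)$ for every $j$, and the same holds with $a$ and $a'$ exchanged.

Let $\Delta=d_{TV}(S_a+b,S_{a'})$. The squared moduli of the two characteristic functions differ by at most $4\Delta$. Hence the entire function

$$G(t)=\prod_jf(a_jt)g(a'_jt)-\prod_jf(a'_jt)g(a_jt)$$

satisfies $|G|\le C^N\Delta$ on $[-1,1]$. It also satisfies $|G|\le C^N$ on the disc $|t|\le|t_0|+2$. In this disc slit along $[-1,1]$, the harmonic measure of the slit is at least some $\vartheta>0$ at all points with $|t|\le|t_0|$. The two constants theorem gives

$$|G(t_0/a_i)|\le C^N\Delta^\vartheta.$$

At $t_0/a_i$ the first product vanishes, so

$$|G(t_0/a_i)|\ge c^N\prod_j\Big|\frac{a'_j}{a_i}-1\Big|^{e_0}\ge c^N\Big[\Big(\frac\alpha{4N}\Big)^N(i-1)!\,(N-i)!\Big]^{e_0}\ge e^{-CN}.$$

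The last step uses $(i-1)!\,(N-i)!\ge(N-1)!/2^{N-1}$ and $N!\ge(N/e)^N$. It follows that $\Delta\ge e^{-C_1N}$ for a constant $C_1>0$. We may therefore take $\gamma=\exp(-e^{-2C_1N}/2)$ in Lemma 3.

Choose

$$N=\min\Big\{N_{in},\ \max\Big(0,\Big\lfloor\frac{\log(r/(8\delta))}{2C_1}\Big\rfloor\Big)\Big\}.$$

If $N\ge1$, then $(1-\gamma^r)/2\ge(1-e^{-4\delta})/2>\delta$. If $N=0$, the hypothesis of Lemma 3 is vacuous and we take $\gamma=0$. In both cases Lemma 3 and (8) give $T\ge K+(N+1)/4$. Finally,

$$\log(r/(8\delta))\ge\tfrac12\log(N_{out}/\delta)-\log16,$$

so $N+1\ge c\min\{N_{in},\log(N_{out}/\delta)\}$.

(ii) Take $N=N_{in}$ and $a_j(z)=3^j+z_j/(8N)$. Each of the two laws is uniform on $2^N$ points. Suppose $s\cdot a+b=s'\cdot a'$ for sign vectors $s,s'$. The integer $\sum_j(s'_j-s_j)3^j$ is then within $1/4$ of $b$. By uniqueness of balanced ternary expansions, $b$ determines $s'-s$.

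If this difference is nonzero, it fixes a coordinate of $s$. If it is zero, then $s\cdot z=-4Nb$. Either condition holds for at most half of all $s$. The affinity is therefore at most $1/2$. Since $(1-2^{-r})/2>1/4$, Lemma 3 and (8) give the result. $\square$

*Proof of Theorem 4.* (i) Use $K+1$ passes for $\mu$ and the $v_k$. The diagonal contributions to different output channels are independent centered Gaussian vectors. In channel $o$, the covariance between positions $p$ and $p+h$ is

$$\sum_{i,s}\sigma_{ois}^2\,x_i(p+s)\,x_i(p+s+h)=\mathcal F_{\sigma^2}\big(x\odot x(\cdot+h)\big)_o(p),$$

where $i$ runs over input channels and $s$ over kernel offsets. One pass thus gives all covariances at lag $h$, and by symmetry at lag $-h$. A group of odd order $P$ has $(P+1)/2$ classes $\{h,-h\}$. After that many passes all covariances are known, and we sample the Gaussian vectors exactly.

(ii) Let $N=P(P+1)/2$. Index $N$ input channels by the edges $\{p,q\}$ of the complete graph on $\{0,\dots,P\}$. Fix one kernel offset. Choose the input so that the corresponding rows of $X$ are $\mathbf e_p-\mathbf e_q$, where $\mathbf e_1,\dots,\mathbf e_P$ is the standard basis and $\mathbf e_0=0$. Then $X$ has rank $P$. Let $\bar\sigma(z)$ equal $\sqrt{\max(z_{pq},0)}$ on these rows and zero elsewhere.

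Append to an output channel a coordinate numbered 0, equal to minus the sum of the others. This map is injective and so preserves affinity. The covariances under $z$ and $-z$ become the graph Laplacians $L_+$ and $L_-$ with edge weights $\max(\pm z_{pq},0)$.

The affinity of $\mathcal N(b,L_+)$ and $\mathcal N(0,L_-)$ is zero unless both matrices have the same range and that range contains $b$. In the remaining case, put $\bar L=(L_++L_-)/2$. Write $(L_+-L_-)/2=\bar L^{1/2}E\bar L^{1/2}$, with $E$ symmetric on the common range. The formula for the affinity of two Gaussians bounds it by

$$\det(I-E^2)^{1/4}\le e^{-\|E\|_F^2/4}.$$

Discard isolated vertices and let $W$ be the diagonal part of $\bar L$. Since $\bar L\preceq2W$,

$$2\|E\|_F\ge\big\|W^{-1/2}\tfrac12(L_+-L_-)W^{-1/2}\big\|_F.$$

Up to sign, the off-diagonal entries on the right are those of the normalized adjacency matrix of the graph with weights $|z_{pq}|/2$. For $z\ne0$ that matrix has eigenvalue 1, so its Frobenius norm is at least 1. Hence $\|E\|_F\ge1/2$, and Lemma 3 applies with $\gamma=e^{-1/16}$.

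Taking $r=12$ gives $(1-\gamma^r)/2=(1-e^{-3/4})/2>1/4$, which proves the bound on $T$. If $N_{out}>(K+12)T^*$, this bound exceeds $T^*-1$, so $T\ge T^*$. $\square$
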